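# Chaos and arbitrary opinion paths in Boltzmann type control through competing leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Boltzmann type control of Albi, Pareschi and Zanella, leaders weigh a desired opinion against the followers' mean opinion, and this mean converges when the interaction kernels are constant. We study how far convergence extends to a leader–follower kernel depending on the distance, in the regime of small noise and frequent, distance-independent interactions inside each population. For smooth positive kernels an explicit number $\Lambda$ gives a threshold. If $\Lambda>0$, any number of sufficiently weakly populistic groups of leaders bring the system to a unique steady state. If $\Lambda<0$, one group still gives convergence, but two suitably chosen groups, with arbitrarily weak populism, produce positive topological entropy. For the bounded confidence kernel of any radius $\Delta<2$ we construct finitely many groups with fixed strategies such that, by the choice of the initial data alone, the followers track any 1-Lipschitz path in a given interval for all time, to a prescribed accuracy and up to a small change of speed. The interval may be any compact subinterval of $(|1-\Delta|,1)$ or, if $\Delta<1$, of $(\Delta-1,1-\Delta)$.

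## 1 Introduction

Kinetic equations describe opinion formation in a large population through binary compromise and random fluctuations [23]. Leaders were added to this picture in [11], and feedback controls acting inside each binary interaction in [1]. Albi, Pareschi and Zanella [2] combined the two ideas. Their leaders give a weight $\psi$ to a desired opinion (radical behaviour) and a weight $\mu=1-\psi$ to the mean opinion of the followers (populistic behaviour). See [4, 12] for reviews.

Here we are concerned with the large time behaviour of this model. The convergence results of [2] assume that the leader–follower kernel $S$ is constant, so that the means solve a closed linear system. The same assumption is made for the game between several groups in [3]. The simulations in [2] indicate robustness in two further directions, tested separately: bounded confidence with one group of leaders, and two competing groups with $S\equiv1$. For other nonlinear binary rules with anchored agents, convergence is known under a contraction hypothesis [25].

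Persistent motion is known in some other opinion models. It can be caused by nonconformist families [5], by opinion-dependent confidence bounds [18], or by heterogeneous bounds in discrete time [13, 15], and specially designed communication rules can give chaos [8]. In contrast, the homogeneous bounded confidence model with immobile agents always converges [9]. In the model of [2] all interactions are attractive and all followers use the same kernel. We are not aware of an earlier non-convergence result for it.

We show that convergence breaks down when the two directions above are combined, and we locate the threshold. We take constant kernels inside each population and work where the dispersion $\delta$ of each population, defined in (2.3), is small. The results concern the Boltzmann system itself, with noise.

- For a smooth positive kernel, one group with $\psi>0$ always gives convergence. For several weakly populistic groups, the sign of the number $\Lambda$ in (3.1) decides between convergence for every configuration and chaos for some configuration of two groups. For a Gaussian kernel the critical standard deviation is exactly $1$.
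- The bounded confidence kernel of radius $\Delta=2$ is the case $S\equiv1$. For every $\Delta<2$, one fixed system with many groups reproduces, approximately and up to a small change of speed, every 1-Lipschitz opinion history in a suitable interval. As $\Delta\to0$ the admissible intervals exhaust $(-1,1)$.

Section 2 recalls the model and collects its basic properties. Convergence is proved in Section 3, and the chaotic pair of groups is built in Section 4. Section 5 treats bounded confidence by an elementary construction.

## 2 Boltzmann type control with competing leaders

### Binary interactions

Let $I=[-1,1]$. The followers have law $f$ and mean $m_F$. The $p$-th group of leaders, $p=1,\dots,M$, has law $g_p$, mean $m_p$, desired opinion $w_p\in I$, and weights $\mu_p\in[0,1)$ and $\psi_p=1-\mu_p$. All laws have mass one, the masses of the groups being absorbed in the frequencies.

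As in the tests of [2], we take $P\equiv R\equiv1$ for the kernels inside the populations and $D(w)=1-w^2$ for the diffusion. We write
$$S(w,v)=s(v-w),\qquad \phi(r)=r\,s(r),$$
where $s:[-2,2]\to[0,1]$ is even. For independent followers $w,\bar w$ and leaders $v,\bar v$ of group $p$, the rules of [2] are
$$
\begin{aligned}
w^*&=w+\alpha(\bar w-w)+\theta D(w),\\
w^{**}&=w+\alpha\phi(v-w)+\theta D(w),\\
v^*&=v+\alpha(\bar v-v)+\beta\Big(\psi_pw_p+\mu_pm_F-\frac{v+\bar v}{2}\Big)+\theta D(v).
\end{aligned}\tag{2.1}
$$
Here $\beta=4\alpha^2/(\nu+4\alpha^2)$, where $\nu$ penalizes the control. We assume $0<\beta\le\alpha\le1/2$. The noise $\theta$ is independent of the opinions and centred, with $|\theta|\le1/8$ and variance $\sigma^2\le\alpha$. With $\langle\cdot\rangle$ denoting expectation over opinions and noise, the Boltzmann system is
$$
\begin{aligned}
\frac{d}{dt}\int\varphi\,df&=\eta_F\langle\varphi(w^*)-\varphi(w)\rangle+\sum_p\eta_{FL_p}\langle\varphi(w^{**})-\varphi(w)\rangle,\\
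\frac{d}{dt}\int\varphi\,dg_p&=\eta_{L_p}\langle\varphi(v^*)-\varphi(v)\rangle .
\end{aligned}\tag{2.2}
$$

Each group has a reaction rate $a_p=\beta\eta_{L_p}>0$ and a strength $b_p=\alpha\eta_{FL_p}>0$. We call $(a_p,b_p,\mu_p,w_p)_{p\le M}$ the *configuration*. The remaining parameters enter our statements only through the *dispersion* $\delta$, given by
$$
\delta^2=\frac{\sigma^2}{\alpha}+\frac{4\beta^2}{\alpha}+\frac{7B}{\lambda},\qquad B=\sum_pb_p,\quad \lambda=\alpha\eta_F.\tag{2.3}
$$
For any configuration and any $\alpha$, the dispersion is small when $\sigma$ and $\beta$ are small and $\eta_F$ is large. In the quasi-invariant scaling of [2], $\delta^2$ tends to $\varsigma^2+7Bc_F$, where $\varsigma^2=\sigma^2/\alpha$ and $c_F=1/\lambda$.

Initial data are called *standard* if each population is uniformly distributed on a subinterval of $I$ of length $2\delta$. Such data are determined by their means.

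### Main properties

**Proposition 2.1.** *The rules (2.1) preserve $I$. If $s$ is Lipschitz, (2.2) has a unique global solution for all initial probability measures, and it depends continuously on them in the Wasserstein distance $W_1$. If $s$ is only Borel, there is a unique global solution for standard data. In both cases the means are $C^1$ in time, and for standard data they are jointly continuous in time and in the initial means.*

*Proof.* Each rule has the form $(1-\gamma)w+\gamma w_0+\theta D(w)$ with $w_0\in I$ and $0\le\gamma\le3/4$. Since $|\theta D(w)|\le(1-|w|)/4$, the result lies in $I$.

Each equation has the form $\dot g=\eta(Q^+-g)$, where $Q^+$ is the law after an interaction. We apply Picard iteration to the Duhamel formula. For Lipschitz $s$, the map $Q^+$ is Lipschitz in $W_1$.

For Borel $s$ we use the total variation norm. In this norm $Q^+$ is Lipschitz in the laws of the two partners, and only the translation of $v^*$ by $\beta\mu_pm_F$ needs attention. The variable $v^*$ contains the independent summand $(\alpha-\beta/2)\bar v$. Hence the $BV(\mathbb R)$ seminorm of its density is at most $2/\alpha$ times that of $g_p$. The leaders' iterates are therefore bounded in $BV$ on bounded time intervals, and on such sets translation is Lipschitz in $L^1$. Gronwall's inequality gives uniqueness and continuous dependence. ∎

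Let $V_F$ and $V_p$ be the variances. The variable $\xi_p=(v-m_p)-(w-m_F)$ is centred and has variance $V_p+V_F$.

**Proposition 2.2.** *The means satisfy*
$$
\dot m_p=a_p(\psi_pw_p+\mu_pm_F-m_p),\qquad \dot m_F=\sum_pb_p\langle\phi(m_p-m_F+\xi_p)\rangle.\tag{2.4}
$$
*Each variance has upper limit at most $\delta^2$ as $t\to\infty$. For standard data it is at most $\delta^2$ at all times.*

*Proof.* The choice $\varphi(w)=w$ gives (2.4). Since $(1-\alpha)^2+\alpha^2\le1-\alpha$, $|\phi|\le2$ and $V_F\le1$,
$$
\langle(w^*-m_F)^2\rangle\le(1-\alpha)V_F+\sigma^2,\qquad \langle(w^{**}-m_F)^2\rangle\le V_F+4\alpha+4\alpha^2+\sigma^2\le V_F+7\alpha .
$$
Thus $\dot V_F\le-\lambda(V_F-\delta^2)$. For the leaders,
$$
v^*-m_p=\Big(1-\alpha-\frac\beta2\Big)(v-m_p)+\Big(\alpha-\frac\beta2\Big)(\bar v-m_p)+\beta(\psi_pw_p+\mu_pm_F-m_p)+\theta D(v).
$$
The four terms are orthogonal, so the mean square is at most $(1-\alpha)V_p+4\beta^2+\sigma^2$. Thus $\dot V_p\le-\alpha\eta_{L_p}(V_p-\delta^2)$. ∎

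If $s$ is smooth, Taylor's formula gives
$$
\dot m_F=\sum_pb_p\big(\phi(m_p-m_F)+R_p\big),\qquad R_p=\Big\langle\xi_p^2\int_0^1(1-u)\,\phi''(m_p-m_F+u\xi_p)\,du\Big\rangle.\tag{2.5}
$$

## 3 Convergence to the steady state

Let $s$ be smooth and positive on $[-2,2]$. Set
$$
L(r)=\frac{\phi'(r)}{\phi(r)},\qquad \Lambda=\inf\big\{L(r)+L(\bar r):\ r,\bar r>0,\ r+\bar r\le2\big\}.\tag{3.1}
$$
Note that $L(0+)=+\infty$. Consider a follower between two leaders, at distances $r$ and $\bar r$. The inequality $L(r)+L(\bar r)>0$ says that moving towards one leader weakens its pull relative to that of the other.

**Theorem 3.1.** *Let $s$ be smooth and positive, and let $\mu=\max_p\mu_p<1$. Assume one of the following.*

*(a) $\Lambda>0$ and $\mu<\mu_0$, where $\mu_0>0$ is a constant depending only on $s$. If $\phi'>0$ on $[0,2]$, one can take $\mu_0=1$.*

*(b) $M=1$.*

*Then there is $\delta_0>0$, depending only on $s$ and $\mu$, such that for $\delta\le\delta_0$ the system (2.2) has a unique steady state, and every solution converges weakly to it.*

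*Proof.* We begin with (a). Let $\delta\le1$, and let $C$ denote constants depending only on $s$.

*A weight.* Fix $x\in I$. Since $\Lambda>0$, there is a real number $j$ with
$$-L(\bar r)<j<L(r)\qquad\text{for }0<\bar r\le1+x,\quad 0<r\le1-x .$$
Together with $\phi'(0)>0$, this says that $\phi'(v-x)-j\phi(v-x)>0$ for all $v\in I$. The condition is open in $x$ and convex in $j$, so a partition of unity gives a continuous choice $j(x)$. Put
$$\omega(x)=\exp\int_0^xj,\qquad \Psi(x,v)=\omega(x)\phi(v-x).$$
Then $\partial_x\Psi<0$ on $I^2$. Define
$$
C_0=\max_{I^2}\frac{|\partial_v\Psi|}{|\partial_x\Psi|},\qquad \mu_0=\frac{\min\omega}{C_0\max\omega}.
$$
If $\phi'>0$ we take $\omega=1$, which gives $\mu_0=1$.

*Fluctuations.* Take two solutions, the second marked by tildes. We couple them in the manner of Tanaka [22]: we solve the Boltzmann system for pairs $(w,\tilde w)$ and $(v,\tilde v)$ whose two components interact simultaneously and with the same noise. The rules are Lipschitz, so the coupled solution exists, and by uniqueness its marginals are the given solutions.

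Let $U_F$ and $U_p$ be the variances of $w-\tilde w$ and $v-\tilde v$, and let $N^2$ be the largest of the second moments of these differences. Put
$$\bar N=\limsup_{t\to\infty}N,\qquad \bar m=\limsup_{t\to\infty}|m_F-\tilde m_F|.$$

We repeat the computation of Proposition 2.2 for the differences, using that $\phi$ and $D$ are Lipschitz. The three interactions change the centred second moment by at most
$$-\alpha U_F+4\sigma^2N^2,\qquad C\alpha N^2,\qquad -\alpha U_p+4(\beta^2+\sigma^2)N^2,$$
respectively. Hence
$$
\dot U_F\le-\lambda(U_F-C\delta^2N^2),\qquad \dot U_p\le-\alpha\eta_{L_p}(U_p-C\delta^2N^2),
$$
and all these variances have upper limit at most $C\delta^2\bar N^2$. By (2.4), $\limsup|m_p-\tilde m_p|\le\mu\bar m$. Therefore
$$
\bar N\le\bar m+C\delta\bar N.\tag{3.2}
$$

*Means.* From (2.5) we obtain $|R_p|\le C\langle\xi_p^2\rangle$ and
$$|R_p-\tilde R_p|\le C\langle\xi_p^2\rangle N+C(U_F+U_p)^{1/2}.$$
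Thus $\limsup|\omega(m_F)R_p-\omega(\tilde m_F)\tilde R_p|\le C\delta\bar N$. The weighted difference $W=\int_{\tilde m_F}^{m_F}\omega$ satisfies
$$
\dot W=\sum_pb_p\big[\Psi(m_F,m_p)-\Psi(\tilde m_F,\tilde m_p)+\omega(m_F)R_p-\omega(\tilde m_F)\tilde R_p\big].
$$
By the mean value theorem the $p$-th bracket equals $\partial_x\Psi\cdot(m_F-\tilde m_F+E_p)$, where the derivative is taken at an intermediate point and
$$\limsup|E_p|\le C_0\mu\bar m+C\delta\bar N.$$

Let $E$ be any number larger than this bound. For large times, $|W|$ decreases at a rate bounded away from zero whenever $|W|\ge E\max\omega$. Hence $\bar m\le E\max\omega/\min\omega$, and so
$$
\bar m\le\frac{\mu}{\mu_0}\,\bar m+C\delta\bar N.\tag{3.3}
$$
For small $\delta$, (3.2) and (3.3) force $\bar N=0$. Any two solutions therefore approach each other.

A steady state is a fixed point of the normalized gain operators. These are continuous on the compact convex set of $(M+1)$-tuples of probability measures on $I$, so Schauder's theorem provides one. This proves (a).

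For (b), let $m_\infty=\limsup|m_F-w_1|$. Then $\limsup|m_1-w_1|\le\mu m_\infty$. Since $\phi(r)/r\ge\min s>0$, equation (2.5) gives $m_\infty\le\mu m_\infty+C\delta^2$. For small $\delta$, the means of every solution thus eventually lie in an interval around $w_1$ on which $\phi'(v-x)\ge s(0)/2$. The previous argument applies there with $\omega=1$ and $\mu_0=1$. ∎

**Remark 1.** For $s(r)=e^{-r^2/(2\Delta^2)}$ we have
$$L(r)+L(\bar r)=(r+\bar r)\Big(\frac1{r\bar r}-\frac1{\Delta^2}\Big).$$
So $\Lambda>0$ for $\Delta>1$ and $\Lambda<0$ for $\Delta<1$. The force $\phi$ is monotone on $[0,2]$ only for $\Delta\ge2$, so the threshold is not the loss of monotonicity.

## 4 Chaotic dynamics

The next result shows that Theorem 3.1(a) extends to no kernel with $\Lambda<0$, and that Theorem 3.1(b) does not extend to $M=2$.

**Theorem 4.1.** *Let $s$ be smooth and positive with $\Lambda<0$, and let $\bar\mu>0$. There are a configuration with $M=2$ and $0<\mu_1,\mu_2<\bar\mu$, and constants $\delta_0,c_0,d>0$, with the following property. If $\delta\le\delta_0$, then for every $T>0$ there are at least $c_0e^{c_0T}$ solutions of (2.2) with standard data, for none of which $m_F$ converges, such that any two of them satisfy*
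$$\max_{0\le t\le T}|m_F(t)-\tilde m_F(t)|\ge d.$$
*In particular, the semiflow of (2.2) has positive topological entropy.*

We first prepare two tools, which are used again in Section 5.

### Reduction to a third order equation

Fix $\tau,\ell>0$, $A\ne0$ and $x_0\in\mathbb R$. Suppose that every $a_p$ is one of the two numbers $j/(2\tau\ell)$, $j=1,2$, and let
$$\dot y_j=\frac{j}{2\tau\ell}(m_F-y_j).$$
By (2.4), a group with the $j$-th rate satisfies
$$m_p=\psi_pw_p+\mu_py_j\tag{4.1}$$
at all times if it does so initially. Define $z=(z_0,z_1,z_2)$ by the invertible relations
$$
m_F=x_0+A(z_0+3\tau z_1+2\tau^2z_2),\qquad y_j=x_0+A(z_0+j\tau z_1).\tag{4.2}
$$
Let a prime denote the derivative in the rescaled time $t/\ell$. The equations for $y_j$ become $z_0'+j\tau z_1'=z_1+j\tau z_2$ for $j=1,2$. Hence $z=(q,q',q'')$ with $q=z_0\in C^3$, and
$$
\ell\,\dot m_F=A(q'+3\tau q''+2\tau^2q''').\tag{4.3}
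$$
Through (4.1) and (4.2), the point $z(0)$ determines standard data, provided the resulting means lie in $[-1+\delta,1-\delta]$. By Proposition 2.1, $z$ is jointly continuous in time and in $z(0)$.

### Selection of solutions

We will choose the groups so that $q$ approximately solves
$$q'''=F(q,q'),\tag{4.4}$$
with $F$ locally Lipschitz. The residual depends on the whole kinetic solution, so we need a selection principle that requires only continuity. We use the path-stretching argument for topological horseshoes [17, 19].

Let $\Phi_t$ be the flow of (4.4) in the variable $z$.

- A *box* is a square $Q=\{|X|\le1,\ |Y|\le1\}$ inside an open smooth surface $\Sigma$ that is transversal to the flow and has coordinates $(X,Y)$.
- A *crossing* of $Q$ is a path in $Q$ joining the sides $X=\pm1$.
- A *transition* from $Q$ to a box $\hat Q\subset\hat\Sigma$ is a compact set $H\subset Q$ with a continuous function $T:H\to(0,\infty)$ satisfying two conditions. First, $\Pi(z)=\Phi_{T(z)}(z)$ maps $H$ into $\hat\Sigma\cap\{|\hat Y|<1\}$. Second, every crossing of $Q$ has a subpath in $H$ with one endpoint mapped by $\Pi$ into $\hat X\le-3/2$ and the other into $\hat X\ge3/2$.

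**Lemma 4.2.** *Fix finitely many transitions, a bounded open set $\mathcal U$ containing all their orbit arcs, and $\epsilon>0$. There is $\varrho>0$ with the following property.*

*Let $Q_0\to Q_1\to\cdots$ be any infinite chain of these transitions $(H_n,T_n)$. Let $q_\vartheta\in C^3([0,\infty))$, $\vartheta\in[0,1]$, be such that $z_\vartheta(t)$ is jointly continuous, $\vartheta\mapsto z_\vartheta(0)$ is a crossing of $Q_0$, and*
$$|q_\vartheta'''-F(q_\vartheta,q_\vartheta')|\le\varrho\quad\text{whenever } z_\vartheta\in\mathcal U .$$
*Then there are a member $z$ of the family and times $0=t_0<t_1<\cdots$ such that $z(t_n)\in H_n$ and*
$$
|t_{n+1}-t_n-T_n(z(t_n))|\le\epsilon,\qquad |z(t)-\Phi_{t-t_n}(z(t_n))|\le\epsilon\quad\text{on }[t_n,t_{n+1}].
$$

*Proof.* Decrease $\epsilon$ so that it is below half of every value of the functions $T$, and so that each exact arc, prolonged by a time $\epsilon$, stays in $\mathcal U$. We may also assume that the signed distance to its final surface has derivative bounded away from zero during $[T-\epsilon,T+\epsilon]$.

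By Gronwall's inequality, an approximate trajectory starting in $H_n$ follows the prolonged exact arc within $O(\varrho)$ in $C^1$. For small $\varrho$ it therefore meets the final surface exactly once in that time window. The meeting is transversal and occurs within $O(\varrho)$ of the exact image.

Suppose that $t_n(\vartheta)$ is continuous on a compact interval $J_n$ and that $z_\vartheta(t_n(\vartheta))$ crosses $Q_n$. Restrict to the subpath in $H_n$ given by the definition of a transition. On it, the hitting time $t_{n+1}(\vartheta)$ just described is continuous. For small $\varrho$ the new path lies in $|\hat Y|<1$ and joins $\hat X<-1$ to $\hat X>1$. It therefore crosses $Q_{n+1}$ on some compact interval $J_{n+1}\subset J_n$. Any $\vartheta\in\bigcap_nJ_n$ has the required properties. ∎

### Two groups of leaders

We use two published results. Wilczak [24] proved, with rigorous computer assistance, that for some $c>0$ the Michelson equation
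$$q'''=c^2-q'-\tfrac12q^2\tag{4.5}$$
has homoclinic orbits to the equilibria $q=\pm c\sqrt2$. Shilnikov's theorem ([21], [14, §6.5]) states that a smooth flow in $\mathbb R^3$ has a Smale horseshoe if it has a homoclinic orbit to a saddle-focus whose real eigenvalue exceeds in modulus the real part of the complex pair.

The eigenvalues for (4.5) are the roots of $x^3+x\pm c\sqrt2$. One is real and nonzero, and the other two are complex with real part $-1/2$ times the first. So (4.5) has a horseshoe: a suitable return map stretches two disjoint vertical strips of a square horizontally across it. In our terms, there are a box $Q$ and two transitions from $Q$ to itself with disjoint sets $H^0$ and $H^1$.

We will find (4.5) near a triple zero eigenvalue of the equations for the means. This route to chaos is due to [6, 16], and it was applied to coupled chemical oscillators in [10]. The point here is that $\Lambda<0$ alone provides a nondegenerate triple zero. Write $h=\phi/\phi'$ where $\phi'\ne0$. This function is odd, and $h(0)=0$.

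**Lemma 4.3.** *If $\Lambda<0$, there is $r_*<2$ such that, for arbitrarily large $k$, one can find $r,\bar r>0$ with $r+\bar r<r_*$ and*
$$
\phi'(r)>0>\phi'(\bar r),\qquad kh(r)+(k+\tfrac32)h(\bar r)=0,\qquad h'(r)\ne h'(\bar r).
$$

*Proof.* Choose $r_0,\bar r_0>0$ with $r_0+\bar r_0<r_*<2$ and $L(r_0)+L(\bar r_0)<0$. We may assume $L(\bar r_0)<0$. For $0<\epsilon<1$, let $\Omega$ be the open set of pairs $r,\bar r>0$ with
$$
r+\bar r<r_*,\qquad \phi'(r)>0>\phi'(\bar r),\qquad 0<h(r)+h(\bar r)<\epsilon h(r).
$$
The last condition says that $-L(r)/L(\bar r)\in(1-\epsilon,1)$. For $\bar r=\bar r_0$, this ratio is less than $1$ at $r=r_0$ and tends to $+\infty$ as $r\to0$. Hence $\Omega$ is not empty.

Suppose that $h'(r)=h'(\bar r)$ throughout $\Omega$. Differentiating in $r$ gives $h''(r)=0$ there. Take a maximal open segment of $\Omega$ on a line $r+\bar r=\text{const}$. Along it, $h(r)$ is affine and $h(r)+h(\bar r)$ is a positive constant.

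Move along the segment in a direction in which $h(r)$ does not decrease. Then $h(r)$ and $h(\bar r)$ stay bounded and away from zero, and the inequality $h(r)+h(\bar r)<\epsilon h(r)$ can only improve. Since $h(0)=0$ and $L=1/h$ is continuous on $(0,2]$, the endpoint belongs to $\Omega$. This contradicts maximality.

Thus $h'(r)\ne h'(\bar r)$ at some point of $\Omega$. Define $k$ by $k/(k+3/2)=-h(\bar r)/h(r)$. It tends to infinity as $\epsilon\to0$. ∎

*Proof of Theorem 4.1.* Take $k,r,\bar r$ from Lemma 4.3, and put $k_1=k$ and $k_2=-(k+3/2)$. For small $\tau$ and for $(r_1,r_2)$ near $(r,-\bar r)$, define
$$
a_p=\frac p2,\qquad b_p=\frac{k_p}{\phi'(r_p)}>0,\qquad \mu_1=\frac{1/2+2\tau^2}{k},\qquad \mu_2=\frac{2+2\tau^2}{k+3/2},\qquad w_p=x_0+\frac{r_p}{\psi_p},
$$
with $x_0$ chosen so that $w_1=-w_2$. For large $k$ we have $\mu_p<\bar\mu$ and $\psi_p>r_*/2$, and hence $-1<w_2<x_0<w_1<1$.

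At $\tau=0$ and $(r_1,r_2)=(r,-\bar r)$ we have
$$k_1\psi_1=-k_2\psi_2=k-\tfrac12,\qquad k_1h(r_1)=-k_2h(r_2).$$
Since $\phi''/\phi'=(1-h')/h$, at this point
$$
\Gamma:=\frac12\sum_pb_p\psi_p^2\phi''(r_p)=\frac{(k-1/2)^2}{2k\,h(r)}\big(h'(\bar r)-h'(r)\big)\ne0 .
$$
One of $h'(r)$ and $h'(\bar r)$ is nonzero. We can therefore choose $(r_1,r_2)$, tending to $(r,-\bar r)$ as $\tau\to0$, such that
$$
\sum_pb_p\phi(r_p)=\sum_pk_ph(r_p)=-\frac{2c^2\tau^6}{\Gamma}.
$$

Use (4.1) and (4.2) with $\ell=1/\tau$ and $A=-\tau^3/\Gamma$. Then $m_p-m_F=r_p-AZ_p$, where
$$Z_p=\psi_pq+(3-p\mu_p)\tau q'+2\tau^2q'' .$$
Our choice of $\mu_1$ and $\mu_2$ gives
$$\sum_pk_pZ_p=-\tau q'+2\tau^3q'-3\tau^2q''.$$
Let $\mathcal U$ be a ball containing $Q$ and the arcs of the horseshoe. For standard data and $z\in\mathcal U$, equations (2.5) and (4.3) and Taylor's formula give, uniformly as $\tau\to0$,
$$
A(\tau q'+3\tau^2q''+2\tau^3q''')=-\frac{2c^2\tau^6}{\Gamma}+A(\tau q'-2\tau^3q'+3\tau^2q'')+A^2\big(\Gamma q^2+o(1)\big)+O(\delta^2).
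$$
Cancelling and dividing by $2A\tau^3=-2\tau^6/\Gamma$, we obtain
$$
q'''=c^2-q'-\tfrac12q^2+o(1)+O(\delta^2\tau^{-6}).
$$
Choosing first $\tau$ and then $\delta_0$ makes the residual as small as we wish, and makes every point of $Q$ an admissible initial state. Apply Lemma 4.2 to a fixed crossing of $Q$. Every sequence of the two sets $H^0,H^1$ is then the itinerary of a solution of (2.2).

It remains to detect the itineraries in $m_F$. Near $Q$, write $\Sigma=\{\Upsilon=0\}$ with $\Upsilon$ smooth and of derivative at least $2$ along the flow. There is $t_*>0$, smaller than all return times, such that for small residuals $\Upsilon(z)$ has derivative at least $1$ within a time $t_*$ of each visit to $Q$. We use Lemma 4.2 with $\epsilon=t_*/4$.

On every interval $[t_n,t_n+t_*]$ the function $\Upsilon(z)$ grows by at least $t_*$, so $z$ does not converge. Neither does $m_F$, since its convergence would imply that of $y_1$, $y_2$ and $z$.

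Now suppose that two selected solutions satisfy $|y_j(0)-\tilde y_j(0)|\le d$ for $j=1,2$, and $|m_F-\tilde m_F|\le d$ on an initial time interval. Then $|y_j-\tilde y_j|\le d$, and so $|z-\tilde z|\le Cd$, on that interval. We claim that, for small $d$, their itineraries agree there and $|t_n-\tilde t_n|\le t_*$.

Assume this inequality for some $n$. Then
$$|t_n-\tilde t_n|\le|\Upsilon(z(\tilde t_n))-\Upsilon(\tilde z(\tilde t_n))|\le Cd,\qquad |z(t_n)-\tilde z(\tilde t_n)|\le Cd .$$
For small $d$ the two points lie in the same set $H^i$, and their exact return times differ by at most $t_*/4$. Hence $|t_{n+1}-\tilde t_{n+1}|\le Cd+3t_*/4\le t_*$, and the claim follows by induction.

Take $2^n$ solutions whose itineraries differ within the first $n$ symbols. By the pigeonhole principle, a fixed positive proportion of them have initial values $y_j(0)$ within $d$ of each other. By the claim, their means $m_F$ separate pairwise by $d$ before a time $Cn$. All constants are independent of $\delta\le\delta_0$. Finally, $|m_F-\tilde m_F|\le W_1(f,\tilde f)$, which gives the statement on entropy. ∎

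## 5 Bounded confidence interactions

The oscillations of Theorem 4.1 have small amplitude. We now consider the kernel of Test 1b in [2],
$$s(r)=\chi(|r|\le\Delta),$$
where $\chi$ is the indicator function. Here the motion can be both large and essentially arbitrary.

**Theorem 5.1.** *Let $0<\Delta<2$. Let $K$ be a compact interval contained in $(|1-\Delta|,1)$ or, if $\Delta<1$, in $(\Delta-1,1-\Delta)$. Let $\epsilon,\bar\mu>0$. There are a configuration of finitely many groups, with $0<\mu_p<\bar\mu$ and only two distinct reaction rates, and a constant $\delta_0>0$, such that the following holds whenever $\delta\le\delta_0$.*

*For every 1-Lipschitz path $x:[0,\infty)\to K$ there are a solution of (2.2) with standard data and a piecewise linear time change $\Theta$, with $\Theta(0)=0$ and $|\dot\Theta-1|\le\epsilon$, such that*
$$
\int_I|w-x(\Theta(t))|^2\,f(dw,t)\le\epsilon^2\qquad\text{for all }t\ge0 .
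$$

The system does not depend on the path. Only the initial means do. The proof has two parts: the leaders can synthesize any continuous force, and a suitable force produces every walk on a lattice.

### Forces generated by the leaders

Let $K_1$ be a compact interval in the same open interval as $K$, with $K$ in its interior. We extend $\phi(r)=r\chi(|r|\le\Delta)$ to $\mathbb R$.

**Lemma 5.2.** *For every continuous $G$ on $K_1^2$ and every $\varrho>0$ there are finitely many triples $b_p>0$, $\mu_p\in(0,\bar\mu)$, $w_p\in(-1,1)$, and a number $r_0>0$, such that*
$$
\Big|\sum_pb_p\,\phi(\psi_pw_p+\mu_py-x+\xi_p)-G(x,y)\Big|\le\varrho\tag{5.1}
$$
*for all $x,y\in K_1$ and all $|\xi_p|\le r_0$.*

*Proof.* The functions $G$ with this property form a convex cone that is closed under uniform limits. Choose $K_2=[u_0,u_1]$ in the same open interval, with $K_1$ in its interior. For small $\mu>0$, the variable $u=x-\mu y$ stays in $K_2$.

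We first represent a dense set of functions $g\in C(K_2)$ as $\int\phi(v-u)\,n(dv)$, with $n$ a positive measure on a fixed compact subset of $(-1,1)$.

Suppose that $K_2\subset(\Delta-1,1-\Delta)$. A density $n$ on $[u_0-\Delta,u_1+\Delta]$ produces the force
$$\int_{-\Delta}^{\Delta}r\,n(u+r)\,dr .$$
This operator annihilates constants and lowers the degree of every other polynomial by exactly one. Every polynomial $g$ therefore comes from a polynomial $n$, which becomes positive after adding a constant.

Suppose instead that $K_2\subset(|1-\Delta|,1)$, and fix $v_*\in(u_1,1)$. Then $0<v_*-u<\Delta$ on $K_2$, and $u_0-\Delta>-1$. A density $n$ on $[u_0-\Delta,v_*-\Delta]$, together with a mass $b$ at $v_*$, produces on $K_2$ the force
$$
\mathcal N(u)=\int_{u-\Delta}^{v_*-\Delta}(v-u)\,n(v)\,dv+b(v_*-u).
$$
This expression is defined on $[u_0,v_*]$ and satisfies
$$
\mathcal N''(u)=\Delta n'(u-\Delta)+n(u-\Delta),\qquad \mathcal N(v_*)=0,\qquad \mathcal N'(v_*)=\Delta n(v_*-\Delta)-b .
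$$
Given a polynomial $g$ with $g(v_*)=0$, solve $\Delta n'+n=g''(\cdot+\Delta)$ and put $b=\Delta n(v_*-\Delta)-g'(v_*)$. Then $\mathcal N=g$. Adding a large multiple of $e^{-v/\Delta}$ to $n$ makes both $n$ and $b$ positive. Such polynomials are dense in $C(K_2)$, because $v_*\notin K_2$.

In either case, replace the density by a Riemann sum with nodes $v_p$. The function $\phi$ is bounded and piecewise Lipschitz with two jumps. The sums therefore converge uniformly in $u$, even if each node is displaced by up to one mesh length. The term at $v_*$ stays away from the jumps. Setting $\mu_p=\mu$ and $w_p=v_p/(1-\mu)$, we see that the cone contains $g(x-\mu y)$ for every $g\in C(K_2)$ and every sufficiently small $\mu>0$.

We finish with the usual argument for ridge functions [20]. By the Vandermonde determinant, the powers $(x-\mu y)^i$ for $i+1$ distinct values of $\mu$ span the homogeneous polynomials of degree $i$. The cone contains these powers with both signs. It therefore contains all polynomials, and hence all continuous functions. ∎

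### An equation that performs every walk

The next construction uses steep kicks, in the spirit of the anti-integrable limit [7].

**Lemma 5.3.** *For every $\epsilon>0$ there is a locally Lipschitz $F$ such that (4.4) has boxes $Q_{j,d}$, for $j\in\mathbb Z$ and $d=\pm1$, with a transition from $Q_{j,d}$ to $Q_{j+\hat d,\hat d}$ for each $\hat d=\pm1$. Along this transition $|q-j|\le1/2$, and its duration differs from $1$ by at most $\epsilon$.*

*Proof.* Let $\gamma>0$ be small, and put $E=(q'^2-1)/2$. Where $q'\ne0$ we have $dE/dq=q''$. On the surface $\Sigma_{j,d}=\{q=j-d/2,\ dq'>0\}$ use the coordinates
$$
X=\frac{E+dq''/2}{\gamma},\qquad Y=\frac{E-dq''/2}{2\gamma}.
$$
These define $Q_{j,d}$, on which $|q''|\le3\gamma$. For motion with constant acceleration, $\gamma X$ is the value of $E$ at the integer ahead, and $2\gamma Y$ is its value at the integer behind.

Let $\zeta$ map each of the intervals $J_0=[-\gamma,-\gamma/2]$ and $J_1=[\gamma/2,\gamma]$ affinely onto $[-6\gamma,6\gamma]$. Choose a bounded Lipschitz function $k$ such that
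$$
k(q')=\zeta(E)\quad\text{if }E\in J_0,\qquad k(q')=\tfrac12\zeta(E)-\gamma^{-1}\operatorname{sign}q'\quad\text{if }E\in J_1 .
$$

Consider first an ideal motion, in which $q''$ is constant between integers and jumps by $k(q')$ at each passage through an integer. Start in the vertical strip $H^i=\{\gamma X\in J_i\}$ of $Q_{j,d}$, with acceleration $a$.

- From $H^0$ the motion passes through $j$ and continues in the direction $\hat d=d$.
- From $H^1$ it passes through $j$ and acquires the acceleration $-d/\gamma+O(\gamma)$. It turns within a time and a distance $O(\gamma)$, and comes back to $j$ with the same $E$. The second jump cancels the large term, and the motion leaves in the direction $\hat d=-d$.

In both cases it leaves $j$ with $E=\gamma X$ and acceleration $a+\zeta(\gamma X)$. Outside the turn we have $|E|\le10\gamma$. The motion therefore reaches $\Sigma_{j+\hat d,\hat d}$ at time $1+O(\gamma)$, with
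$$
\hat Y=\frac X2,\qquad \hat X=X+\hat d\,\frac{a+\zeta(\gamma X)}{\gamma}.
$$
Thus $|\hat Y|\le1/2$. Since $|X+\hat da/\gamma|\le4$, one vertical side of $H^i$ is sent into $\hat X\le-2$ and the other into $\hat X\ge2$. Every crossing of $Q_{j,d}$ has a subpath in $H^i$ joining these two sides.

Now fix $\gamma$ so that the durations lie within $\epsilon/2$ of $1$, and set
$$F(q,q')=|q'|\,k(q')\,\Xi(q).$$
Here $\Xi\ge0$ is smooth and 1-periodic, has integral one over a period, and is supported within a distance $\varkappa$ of the integers.

Outside these layers $q''$ is constant. Inside a layer, the increment of $q''$ is the integral of $k(q')\Xi(q)$ with respect to the distance travelled. So $q''$ is bounded independently of $\varkappa$ as long as $q'$ keeps its sign, and $E$ changes by $O(\varkappa)$. A layer entered with speed close to $1$ is therefore crossed in time $O(\varkappa)$, and $q''$ gains $k(q')+O(\varkappa)$.

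A step contains at most two such passages. Its duration and endpoint thus converge uniformly to the ideal ones as $\varkappa\to0$, and they are continuous by transversality. A small $\varkappa$ gives the required transitions. ∎

### Tracking a prescribed path

*Proof of Theorem 5.1.* We may assume $\epsilon\le1/2$. Choose $0<\ell\le\epsilon/5$ with $K+[-3\ell,3\ell]\subset K_1$. Take $F$ from Lemma 5.3 with tolerance $\epsilon/4$. Keep the finitely many boxes with $\operatorname{dist}(\ell j,K)\le\ell$, and the transitions among them. Their arcs lie in a bounded open set $\mathcal U$ on which $\operatorname{dist}(\ell q,K)<2\ell$. Let $\varrho$ be given by Lemma 4.2 with tolerance $\epsilon/4$.

Use (4.2) with $x_0=0$ and $A=\ell$. Choose $\tau$ so small that, on $\mathcal U$, the values $m_F,y_1,y_2$ lie within $\ell$ of $\ell q$, and hence in $K_1$, and
$$
|F(q+3\tau q'+2\tau^2q'',\,q'+2\tau q'')-F(q,q')|\le\varrho/2 .\tag{5.2}
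$$
The first two arguments of $F$ here are $m_F/\ell$ and $(m_F-y_2)/(\ell\tau)$. Moreover, $q'$ and $q''$ are linear in $(m_F,y_1,y_2)$. There are therefore continuous functions $G_1,G_2$ with
$$
q'+3\tau q''+2\tau^2F\Big(\frac{m_F}{\ell},\frac{m_F-y_2}{\ell\tau}\Big)=G_1(m_F,y_1)+G_2(m_F,y_2).\tag{5.3}
$$
Apply Lemma 5.2 to each $G_j$ with error $\tau^2\varrho/3$, and give the resulting groups the rate $j/(2\tau\ell)$. This defines the configuration, independently of the path $x$.

Take standard data satisfying (4.1), and let $r_0$ be the smaller of the two radii from Lemma 5.2. By Proposition 2.2 and Chebyshev's inequality, the probability that some $|\xi_p|$ exceeds $r_0$ is at most $2M\delta^2/r_0^2$. All forces are bounded. Hence, for a small $\delta_0\le\ell$, equations (2.4) and (5.1) give
$$|\dot m_F-G_1(m_F,y_1)-G_2(m_F,y_2)|\le\tau^2\varrho\qquad\text{whenever } z\in\mathcal U .$$
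By (4.3), (5.2) and (5.3), it follows that $|q'''-F(q,q')|\le\varrho$ there. We also take $\delta_0$ so small that all points of the retained boxes are admissible initial states.

Now let the path $x$ be given. Choose $j_0$ with $|\ell j_0-x(0)|\le\ell$. Define $j_{n+1}=j_n+d_{n+1}$, where $d_{n+1}=1$ if $x((n+1)\ell)\ge\ell j_n$ and $d_{n+1}=-1$ otherwise. Since $x$ is 1-Lipschitz, induction gives
$$|\ell j_n-x(n\ell)|\le\ell\qquad\text{for all } n.$$
With $d_0=1$, the boxes $Q_{j_n,d_n}$ form a chain of retained transitions.

Lemma 4.2 gives a solution and rescaled times $t_n$ with $|t_{n+1}-t_n-1|\le\epsilon/2$ and $|q-j_n|\le1$ on $[t_n,t_{n+1}]$. Let $\Theta$ be piecewise linear with $\Theta(\ell t_n)=n\ell$, so that $|\dot\Theta-1|\le\epsilon$. On $[\ell t_n,\ell t_{n+1}]$ we have
$$
|m_F-x(\Theta)|\le|m_F-\ell q|+\ell|q-j_n|+|\ell j_n-x(n\ell)|+|x(n\ell)-x(\Theta)|\le4\ell .
$$
The integral in the theorem is therefore at most $16\ell^2+\delta^2\le\epsilon^2$. ∎

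**Remark 2.** The data in Theorem 5.1 are specially selected, but Lemma 5.2 also gives oscillations for an open set of initial means. Give all groups the rate $1$, let $\dot y=m_F-y$, and take $u_*>0$ with $[x_0-2u_*,x_0+2u_*]\subset K_1$. Choose $G$ so that $u=y-x_0$ satisfies, up to a small residual,
$$\ddot u=-u+(u_*^2-u^2-\dot u^2)\,\dot u .$$
The circle $u^2+\dot u^2=u_*^2$ is an attracting periodic orbit, so approximate solutions starting near it keep circling. Small initial errors in (4.1) decay, and (5.1) absorbs them.

## 6 Conclusions

For small dispersion and smooth positive kernels, the convergence found in [2] extends to a single group of leaders. It extends to arbitrarily many weakly populistic groups when $\Lambda>0$, and it fails for two groups when $\Lambda<0$. With bounded confidence of any radius $\Delta<2$, a fixed system of many groups can approximately reproduce every 1-Lipschitz opinion history in a suitable interval. These effects require no repulsion and no time-dependent strategy. An arbitrarily small populistic weight is enough.

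Several cases remain open. We have not treated $\Lambda=0$, nor strong populism when $\Lambda>0$ but $\phi$ is not monotone. The examples need frequent interactions among followers and do not cover the parameter values simulated in [2]. The number of groups in Theorem 5.1 depends on the accuracy, and we do not know whether two groups suffice for chaos with the bounded confidence kernel.
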